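# A short proof of criticality for inexact proximal algorithms with quasi distances

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof, from the definitions alone, of the main theorem of Papa Quiroz, Soubeyran and Oliveira (Ann. Oper. Res. 321: 451–467, 2023). Suppose that the objective function is proper, lower semicontinuous and continuous on its domain, that the quasi distance is at most a multiple of the norm, and that the proximal parameters lie between two positive constants. Then every accumulation point of their inexact proximal algorithm, with summable scalar errors, is a generalized limiting critical point. The proof sums one inequality. It does not need coercivity, and it avoids a step of the published proof that we show to be false. Under the same conditions on the quasi distance, the parameters and the errors, that inequality also settles the locally Lipschitz and convex variants. The convex variant was stated without a lower bound on the parameters, and we show that it fails in that form.

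**Keywords** Proximal point methods · Inexact algorithms · Quasi distances · Critical points

## 1 Introduction

To minimize a function $f$ on $\mathbb R^n$, the proximal point method of Martinet (1970) takes as its next iterate a minimizer of $f+(\lambda_k/2)\|\cdot-x^{k-1}\|^2$. Moreno et al. (2011) replaced the norm by a quasi distance $q$, in order to model asymmetric costs of moving, and Bento and Soubeyran (2015) studied an inexact version. Both works rely on the Kurdyka–Łojasiewicz property.

Papa Quiroz, Soubeyran and Oliveira (2023), cited below as [PSO], combined quasi distances with summable scalar errors and a relative error test in the style of Solodov and Svaiter (1999). Their main result, Theorem 4.3, states that all accumulation points are generalized limiting critical points. It assumes that $f$ is proper, lower semicontinuous, continuous on its domain and coercive, that $q(x,y)\le\beta\|x-y\|$, and that $0<\lambda_-<\lambda_k<\lambda_+$.

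The published proof rests on a proposition with four parts:

1. The values $f(x^k)$ converge, by a lemma of Polyak (1987).
2. The steps $q(x^k,x^{k+1})$ tend to zero.
3. The iterates are bounded, by coercivity.
4. If $x^{k_j}\to\bar x$, then $x^{k_j+1}\to\bar x$.

It then bounds the subgradients of $q$ through results of Rockafellar and Wets (1998) and Moreno et al. (2011). The argument for the fourth part uses the hypothesis on $q$ in the reverse direction, and Example 7.1 shows that this part is false.

In this paper we prove the theorem without that proposition and without any quoted result. There are three simplifications.

- We use the step that *arrives* at $x^{k_j}$. It already supplies a subgradient at $x^{k_j}$, so no second subsequence is needed.
- Every subgradient of $q(z,\cdot)$ has norm at most $\beta$, so no local boundedness argument is needed.
- We sum the descent inequality and apply lower semicontinuity at the accumulation point. This shows at once that the point lies in the domain and that the subgradients tend to zero. We need neither convergence of the values, nor a lower bound on $f$, nor boundedness of the iterates.

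We should say what is borrowed. Pairing a summed descent inequality with a bound on a subgradient at the new point is a standard device, found in the descent scheme of Attouch et al. (2013). Bento et al. (2011) adapted that scheme to quasi distances, without scalar errors and under the Kurdyka–Łojasiewicz property. Ochs (2017, Lemma 5) performs the summation for abstract step lengths, in a framework where the function is bounded below and the Euclidean steps tend to zero. The closest later work we know is Castillo Ventura and Papa Quiroz (2024). According to its abstract, which is all we rely on, it adds scalar errors to the scheme of Attouch et al. in a Hilbert space and obtains generalized limiting critical accumulation points. Frameworks that force $\|x^k-x^{k-1}\|\to0$ do not cover the present algorithm, again by Example 7.1. Our contribution is to show that the summation suffices by itself.

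Sections 2 and 3 contain the definitions and assumptions. The main theorem is proved in Sect. 4, and the locally Lipschitz and convex variants in Sects. 5 and 6. Section 7 gives three counterexamples, and Sect. 8 concludes.

## 2 Basic facts

### 2.1 Subdifferentials

We use the subdifferentials of [PSO].

**Definition 2.1** Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, $x\in\operatorname{dom}f$ and $\epsilon\ge0$.

(a) $\hat\partial_\epsilon f(x)$ is the set of vectors $v$ such that
$$\liminf_{y\to x,\ y\ne x}\frac{f(y)-f(x)-\langle v,y-x\rangle}{\|y-x\|}\ge-\epsilon .$$

(b) $\partial_\epsilon f(x)$ is the set of limits of sequences $v^l\in\hat\partial_\epsilon f(x^l)$ with $x^l\to x$ and $f(x^l)\to f(x)$.

(c) $\bar\partial f(x)$ is the set of limits of sequences $v^l\in\partial_{\epsilon_l}f(x^l)$ with $x^l\to x$, $f(x^l)\to f(x)$ and $\epsilon_l\to0$. We call $x$ a *generalized limiting critical point* if $0\in\bar\partial f(x)$.

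(d) If $f$ is Lipschitz near $x$, put $f^\circ(x,u)=\inf_{\delta>0}S_\delta(x,u)$, where
$$S_\delta(x,u)=\sup\left\{\frac{f(y+tu)-f(y)}{t}:\ y\in\operatorname{dom}f,\ \|y-x\|<\delta,\ 0<t<\delta\right\}.$$
Then $\partial^\circ_\epsilon f(x)=\{v: f^\circ(x,u)\ge\langle v,u\rangle-\epsilon\text{ for all }u\}$. We call $x$ a *Clarke critical point* if $0\in\partial_0^\circ f(x)$.

(e) $\partial^F_\epsilon f(x)=\{v: f(y)\ge f(x)+\langle v,y-x\rangle-\epsilon\text{ for all }y\}$.

The subscript $\epsilon$ is omitted when it is zero. As usual, all these sets are empty outside $\operatorname{dom}f$.

**Remark 2.1** For $\epsilon>0$, [PSO] also gives a second description of the set in (a), which is not equivalent to the one above. Our theorems never use the form of (a) for $\epsilon>0$, so they hold with either description.

### 2.2 Quasi distances

**Definition 2.2** A *quasi distance* is a map $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ such that $q(x,z)\le q(x,y)+q(y,z)$ for all $x,y,z$, and $q(x,y)=q(y,x)=0$ exactly when $x=y$.

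The next statement is the usual bound on subgradients of a Lipschitz function. The Lipschitz property of $q(z,\cdot)$ appears in Moreno et al. (2011, Proposition 3.6).

**Proposition 2.1** *Let $q$ be a quasi distance with $q(x,y)\le\beta\|x-y\|$ for all $x,y$, and let $g=q(z,\cdot)$. Then every $v$ in $\partial g(x)$ or in $\partial^\circ g(x)$ satisfies $\|v\|\le\beta$.*

*Proof* By the triangle inequality, for all $y,v$ and $t>0$,
$$g(y+tv)-g(y)\le q(y,y+tv)\le\beta t\|v\|.$$
If $0\ne v\in\hat\partial g(y)$, Definition 2.1(a) along the points $y+tv$, $t\downarrow0$, gives $\beta-\|v\|\ge0$. This bound passes to limits, and hence to $\partial g(x)$. If $v\in\partial^\circ g(x)$, then $\|v\|^2\le g^\circ(x,v)\le\beta\|v\|$. ∎

## 3 The problem

The problem is to minimize $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ over $\mathbb R^n$. We keep the labels of [PSO] for the assumptions.

**(H₁)** $f$ is proper and lower semicontinuous.

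**(H₂)** $f(x)\to+\infty$ as $\|x\|\to+\infty$.

**(H₃)** $q$ is a quasi distance, and $q(x,y)\le\beta\|x-y\|$ for some $\beta>0$ and all $x,y$.

Coercivity, (H₂), will be assumed only in Theorem 6.1(b).

## 4 The algorithm for lower semicontinuous functions

We state the algorithm of [PSO] with the index shifted by one, and write $q_k=q(x^{k-1},x^k)$.

**IPAQ**

**Initialization:** Fix $x^0\in\mathbb R^n$, $\sigma>0$, parameters $\lambda_k>0$, and errors $\epsilon_k\ge0$ with $\sum_{k\ge1}\epsilon_k<+\infty$.

**Main Step:** For $k=1,2,\dots$, choose $x^k,\varphi^k,\psi^k$ with
$$f(x^k)\le f(x^{k-1})-\frac{\lambda_k}{2}q_k^2+\epsilon_k, \tag{4.1}$$
$$\varphi^k\in\partial_{\epsilon_k}f(x^k),\qquad \psi^k\in\partial q(x^{k-1},\cdot)(x^k), \tag{4.2}$$
$$\|\varphi^k+\lambda_kq_k\psi^k\|\le\sigma q_k. \tag{4.3}$$

**Stop Criterion:** Stop when $x^k=x^{k-1}$ or $0\in\partial f(x^k)$.

Statements about accumulation points concern runs that do not stop. By (4.2), $f(x^k)$ is finite for every $k\ge1$.

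**Proposition 4.1** *Assume (H₁), (H₃) and $\lambda_k\le\lambda_+$, and put $C=\sigma+\beta\lambda_+$. If $\bar x$ is an accumulation point of a sequence $\{x^k\}$ generated by IPAQ, then for every $m\ge1$,*
$$f(\bar x)+\frac1{2C^2}\sum_{i>m}\lambda_i\|\varphi^i\|^2\ \le\ f(x^m)+\sum_{i>m}\epsilon_i\ <\ +\infty. \tag{4.4}$$
*In particular, $\bar x\in\operatorname{dom}f$ and $\sum_i\lambda_i\|\varphi^i\|^2<+\infty$.*

*Proof* By (4.3) and Proposition 2.1, $\|\varphi^i\|\le\sigma q_i+\lambda_iq_i\beta\le Cq_i$. Insert this in (4.1) and sum over $m<i\le k$:
$$f(x^k)+\frac1{2C^2}\sum_{i=m+1}^k\lambda_i\|\varphi^i\|^2\le f(x^m)+\sum_{i>m}\epsilon_i. \tag{4.5}$$
Let $k\to\infty$ along a subsequence converging to $\bar x$. Lower semicontinuity gives (4.4). Since $f(\bar x)>-\infty$, both terms on its left side are finite. ∎

The main theorem requires the following assumption.

**(H₁)′** (H₁) holds, and the restriction of $f$ to $\operatorname{dom}f$ is continuous.

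**Theorem 4.1** *Assume (H₁)′, (H₃) and $0<\lambda_-\le\lambda_k\le\lambda_+$. Then every accumulation point of a sequence generated by IPAQ is a generalized limiting critical point of $f$.*

*Proof* Let $x^{k_j}\to\bar x$. Proposition 4.1 and $\lambda_k\ge\lambda_-$ give $\bar x\in\operatorname{dom}f$ and $\varphi^k\to0$. By (H₁)′, $f(x^{k_j})\to f(\bar x)$. Since $\varphi^{k_j}\in\partial_{\epsilon_{k_j}}f(x^{k_j})$ and $\epsilon_{k_j}\to0$, Definition 2.1(c) gives $0\in\bar\partial f(\bar x)$. ∎

**Remark 4.1** This is Theorem 4.3 of [PSO] with (H₂) removed. When (H₂) holds, (4.5) also shows that $\{x^k\}$ is bounded, so accumulation points exist.

**Remark 4.2** Proposition 4.1 uses (4.2) only to know that $f(x^k)$ is finite and that $\|\psi^k\|\le\beta$. It therefore applies unchanged to the two variants below.

## 5 The algorithm for locally Lipschitz functions

The variant **IPAQ2** of [PSO] replaces (4.2) by
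$$\varphi^k\in\partial^\circ_{\epsilon_k}f(x^k),\qquad\psi^k\in\partial^\circ q(x^{k-1},\cdot)(x^k),$$
and uses $\partial^\circ f$ in the stop criterion. The assumption on $f$ becomes:

**(H₁)″** (H₁) holds, and $f$ is Lipschitz near each point of $\operatorname{dom}f$.

**Theorem 5.1** *Assume (H₁)″, (H₃) and $0<\lambda_-\le\lambda_k\le\lambda_+$. Then every accumulation point of a sequence generated by IPAQ2 is a Clarke critical point of $f$.*

*Proof* Let $x^{k_j}\to\bar x$. As before, $\bar x\in\operatorname{dom}f$ and $\varphi^k\to0$. Fix $u\in\mathbb R^n$ and $\delta>0$. Once $\|x^{k_j}-\bar x\|<\delta/2$, we have
$$S_\delta(\bar x,u)\ge S_{\delta/2}(x^{k_j},u)\ge f^\circ(x^{k_j},u)\ge\langle\varphi^{k_j},u\rangle-\epsilon_{k_j}.$$
The right side tends to zero. Hence $S_\delta(\bar x,u)\ge0$ for all $\delta$ and $u$, which means $0\in\partial^\circ f(\bar x)$. ∎

This is Theorem 5.1 of [PSO], again with (H₂) removed.

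## 6 The algorithm for convex functions

The variant **IPAQ3** of [PSO] replaces (4.2) by
$$\varphi^k\in\partial^F_{\epsilon_k}f(x^k),\qquad\psi^k\in\partial^\circ q(x^{k-1},\cdot)(x^k),$$
and uses $\partial^Ff$ in the stop criterion. The assumption on $f$ becomes:

**(H₁)‴** (H₁) holds, and $f$ is convex.

Theorem 6.1 of [PSO] assumes (H₁)‴, (H₂), (H₃) and only that $\{\lambda_k\}$ is bounded. Its proof uses $q_k\to0$, which was derived there under a positive lower bound on $\lambda_k$. Without some such condition the statement is false (Example 7.2). Case (a) below restores the lower bound. Case (b) covers every bounded sequence of parameters that Example 7.2 does not exclude.

**Theorem 6.1** *Assume (H₁)‴, (H₃) and $\lambda_k\le\lambda_+$. Suppose that either*

*(a) $\lambda_k\ge\lambda_->0$ for all $k$, or*

*(b) (H₂) holds and $\sum_k\lambda_k=+\infty$.*

*Then every accumulation point of a sequence generated by IPAQ3 minimizes $f$.*

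*Proof* Let $x^{k_j}\to\bar x$ and $y\in\operatorname{dom}f$. By (4.4) and Definition 2.1(e), for every $m\ge1$,
$$f(\bar x)\le f(x^m)+\sum_{i>m}\epsilon_i\le f(y)+\|\varphi^m\|\,\|y-x^m\|+\sum_{i\ge m}\epsilon_i .$$
So $f(\bar x)\le f(y)$ follows once we find a bounded subsequence of $\{x^m\}$ along which $\varphi^m\to0$. In case (a), take $m=k_j$. In case (b), the whole sequence is bounded by (4.5) and (H₂), and $\sum_i\lambda_i\|\varphi^i\|^2<+\infty$ forces $\liminf_m\|\varphi^m\|=0$. ∎

## 7 Counterexamples

None of the proofs above depends on this section. In each example $x^k\ne x^{k-1}$, and $f$ is smooth near $x^k$ with nonzero gradient, so the algorithm never stops.

**Example 7.1** (Consecutive iterates need not approach each other.) Write $a_+=\max\{a,0\}$. On $\mathbb R^2$, let
$$f(s,t)=(|s|-1)_++t^2,\qquad q(x,y)=(y_1-x_1)_++(y_2-x_2)_+ .$$
Then (H₁)′ and (H₂) hold, and (H₃) holds with $\beta=\sqrt2$. Let $x^k=(s_k,t_k)$, where $s_k$ is the fractional part of $\sum_{i=1}^k1/(i+1)$ and $t_k=(k+1)^{-2}$. Take $\lambda_k=\sigma=1$, $\epsilon_k=2t_k$ and $\varphi^k=0$.

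At each step there are two cases:

- $s_k=s_{k-1}+1/(k+1)$, in which case $q_k=1/(k+1)$ and $\psi^k=(1,0)$;
- $s_k=s_{k-1}+1/(k+1)-1$, in which case $q_k=0$ and $\psi^k=0$.

In both cases $\psi^k$ is the gradient of $q(x^{k-1},\cdot)$ at $x^k$, and (4.3) holds. Inequality (4.1) holds because $f(x^k)<f(x^{k-1})$ and $q_k^2/2\le\epsilon_k$. Finally, for all $y$,
$$f(y)-f(x^k)\ge y_2^2-t_k^2\ge2t_k(y_2-t_k)\ge-\epsilon_k\|y-x^k\|,$$
so $0\in\partial_{\epsilon_k}f(x^k)$. Thus the sequence is generated by IPAQ.

The harmonic series diverges, so the second case occurs infinitely often. Along those indices, $x^{k-1}\to(1,0)$ while $x^k\to(0,0)$. This contradicts Proposition 4.1(iv) of [PSO].

**Example 7.2** (Summable parameters.) Let $\{\lambda_k\}$ be any positive summable sequence. On $\mathbb R$, take
$$f(x)=x^2,\quad q(x,y)=|x-y|,\quad x^k=(-1)^k,\quad \epsilon_k=2\lambda_k,\quad \sigma=1+\sup_k\lambda_k .$$
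Then $q_k=2$, and (4.1) holds with equality. With $\varphi^k=2x^k$ and $\psi^k=x^k$, the left side of (4.3) is $2+2\lambda_k\le\sigma q_k$. So the sequence is generated by IPAQ3, and all the printed hypotheses of Theorem 6.1 of [PSO] hold. Its accumulation points $\pm1$ do not minimize $f$.

**Example 7.3** (The bound in (H₃) cannot be dropped.) On $\mathbb R$, take $f(x)=x^2$ and the distance $q(x,y)=|x-y|^{1/2}$. Let $\lambda_k=\sigma=2$ and $x^k=\frac12+2^{-k}$, with any summable errors. Then $q_k^2=2^{-k}$, and (4.2) holds with $\varphi^k=2x^k$ and $\psi^k=-1/(2q_k)$. Moreover,
$$f(x^{k-1})-f(x^k)=(x^{k-1}+x^k)\,q_k^2\ge q_k^2,\qquad |\varphi^k+\lambda_kq_k\psi^k|=2q_k^2\le\sigma q_k ,$$
so (4.1) and (4.3) hold. The sequence converges to $\frac12$. Since $\partial_\epsilon f(x)=[2x-\epsilon,2x+\epsilon]$ under Definition 2.1, we have $\bar\partial f(\frac12)=\{1\}$, and the limit is not critical.

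The concluding section of [PSO] asks whether the Kurdyka–Łojasiewicz property can replace the bound in (H₃). The function $x^2$ has this property everywhere, so for IPAQ the answer is no.

## 8 Conclusions

When the quasi distance is dominated by the norm and the parameters lie between two positive constants, the single estimate (4.4) yields all three criticality results of [PSO]. They differ only in how one passes to the limit in the inclusion for $\varphi^k$. Coercivity guarantees that accumulation points exist, but it is not needed to show that they are critical. For coercive convex functions, the lower bound on the parameters can be weakened to $\sum_k\lambda_k=+\infty$, and this condition cannot be omitted.

## References

Attouch, H., Bolte, J., & Svaiter, B. F. (2013). Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. *Mathematical Programming*, 137, 91–129.

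Bento, G. C., Cruz Neto, J. X., & Oliveira, P. R. (2011). Convergence of inexact descent methods for nonconvex optimization on Riemannian manifolds. arXiv:1103.4828.

Bento, G. C., & Soubeyran, A. (2015). A generalized inexact proximal point method for nonsmooth functions that satisfies Kurdyka Lojasiewicz inequality. *Set-Valued and Variational Analysis*, 23(3), 501–517.

Castillo Ventura, E., & Papa Quiroz, E. A. (2024). Abstract generalized epsilon-descent algorithm. *RAIRO Operations Research*, 58(4), 3417–3438.

Martinet, B. (1970). Régularisation d'inéquations variationnelles par approximations successives. *Revue Française d'Informatique et de Recherche Opérationnelle*, 4, 154–158.

Moreno, F. G., Oliveira, P. R., & Soubeyran, A. (2011). A proximal algorithm with quasi distance. Application to habit's formation. *Optimization*, 61(12), 1383–1403.

Ochs, P. (2017). Unifying abstract inexact convergence theorems and block coordinate variable metric iPiano. arXiv:1602.07283, version of November 2017.

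[PSO] Papa Quiroz, E. A., Soubeyran, A., & Oliveira, P. R. (2023). Coercivity and generalized proximal algorithms: application—traveling around the world. *Annals of Operations Research*, 321(1), 451–467. Statement numbers refer to the version hal-03665851v1.

Polyak, B. T. (1987). *Introduction to Optimization*. Optimization Software, New York.

Rockafellar, R. T., & Wets, R. J.-B. (1998). *Variational Analysis*. Springer, Berlin.

Solodov, M. V., & Svaiter, B. F. (1999). A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 7, 323–345.
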